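# STOCHASTIC DOMINANCE AND THE STEIN PHENOMENON IN NONLINEAR MODELS AND AFTER VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

Abstract

Manski and Tetenov (2023) ask whether the Stein phenomenon persists when estimators are compared by stochastic dominance of their loss distributions. For an unrestricted normal mean with identity covariance and squared error loss, a theorem of Brown and Hwang (1989) shows that it does not. This paper shows that the phenomenon returns in nonlinear models and after variable selection, and it finds the thresholds. Let the mean lie in a real algebraic cone of pure dimension k, and let k₀ be the dimension of the space of translations that preserve the cone. We prove that the maximum likelihood estimator is stochastically dominated if and only if k − k₀ ≥ 3. Hence best-subset regression of size s is dominated exactly when s ≥ 3, and the truncated singular value decomposition is always dominated. We also prove that least squares after selection by AIC, BIC, backward elimination, or any other conventional rule is stochastically dominated whenever at least four candidate regressors have correlated coefficient estimates. The number four cannot be reduced in any design. In contrast, the lasso and the James-Stein positive part estimator are undominated.

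## 1. Introduction

Wald (1950) called a decision rule inadmissible if another rule has no larger mean loss in any state and smaller mean loss in some state. Stein (1956) found that the maximum likelihood estimator (MLE) of three or more normal means is inadmissible in this sense. Manski and Tetenov (2023) propose comparing whole distributions of loss. A rule is *SD-inadmissible* if another rule has stochastically smaller loss in every state, strictly so in some state. This is a much stronger objection, because every decision maker who prefers less loss to more must accept it. Their simulations led them to ask whether the MLE of three normal means is SD-inadmissible, with the James-Stein positive part estimator as the candidate improvement.

That question has a negative answer. Hwang (1985) had studied the same ordering under the name *universal domination*. Brown and Hwang (1989) proved that the MLE of an unrestricted mean cannot be dominated in any dimension when the covariance matrix and the loss are both spherical. They obtained domination in sufficiently high dimension when the covariance matrix is not spherical. One might conclude that, in the spherical problem, the Stein phenomenon is an artifact of averaging loss.

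We show that this conclusion fails in large classes of nonlinear problems. There are two main findings.

The first concerns models defined by homogeneous polynomial restrictions, such as sparsity and low rank. Proposition 7 shows that the MLE is SD-inadmissible exactly when the model has at least three dimensions beyond those in which it is translation invariant. A linear model has no such dimensions, so the spherical result of Brown and Hwang is a special case.

The second concerns least squares after variable selection. Proposition 8 shows that every conventional selection procedure yields an SD-inadmissible estimator if and only if at least four candidate regressors have coefficient estimates correlated with that of another candidate. The correlations may be arbitrarily small.

To the best of our knowledge, both findings are new. Mean inadmissibility of such estimators is familiar. Sclove, Morris, and Radhakrishnan (1972) proved it for pretest estimators, and it follows more generally from the smoothness of admissible estimators (Brown, 1971). Those results concern one loss function at a time. Here a single nonrandomized estimator is at least as good at every quantile of loss and every parameter value.

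Section 2 develops constraints that a dominating rule must satisfy. Section 3 gives the construction on which both findings rest. Small shrinkage of the kind used by Stein (1956) and Brown (1966) improves the loss distribution except in a remote part of its tail. We repair that part by ignoring the model restriction on a very sparse set of samples. Sections 4 and 5 apply the construction to maximum likelihood and to variable selection.

We assume throughout that the error variance is known. The improvements we construct are small, and we do not try to maximize them.

## 2. General Principles

Section 2.1 sets out the decision problem. Section 2.2 proves four lemmas used to establish SD-admissibility. Section 2.3 applies them to familiar shrinkage estimators.

### 2.1. Concepts

One observes $X\sim N(\theta,I_p)$, where $\theta$ lies in a closed set $\Theta\subset\mathbb R^p$. The action space is $\mathbb R^p$ and the loss is $|d-\theta|^2$. A rule is a measurable function $D=D(X,\upsilon)$, where $\upsilon$ is an independent uniform randomization variable. We write $\delta$ for nonrandomized rules. Let

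$$(1)\qquad Q_D(\theta,t)\equiv P_\theta(|D-\theta|\le t).$$

Rule $D$ *weakly dominates* $\delta$ if $Q_D\ge Q_\delta$ for all $\theta\in\Theta$ and $t\ge0$. It *dominates* $\delta$ if the inequality is also strict somewhere. An undominated rule is *SD-admissible*.

The setting includes normal linear regression with unit error variance, a design matrix $W$ of rank $p$, and loss $|W\hat\beta-W\beta|^2$. Take $X$ and $\theta$ to be the least squares fit and $W\beta$, expressed in an orthonormal basis of the column space. The residuals serve only as a randomization device.

We write $\varphi$ for the density of $Z\sim N(0,I_p)$. "Almost everywhere" (a.e.) refers to Lebesgue measure on $(x,\upsilon)$. The symbols $c$ and $C$ denote positive constants whose values may change from line to line.

### 2.2. Constraints on a Dominating Rule

The first lemma compares remote tails, in the spirit of Brown and Hwang (1989).

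*Lemma 1*: (a) Let $u$ be a unit vector and let $a,b$ be real. Suppose that, for all large $T$,

$$(2)\qquad P_{Tu}(|D-Tu|>T-a)\le P(|Z|\ge T-b).$$

Then, a.e., $u\cdot x>b$ implies $u\cdot D\ge a$.

(b) Suppose that $P_\theta(|D-\theta|>t)\le P(|Z|>t)$ for all $t$ and all $\theta$ in a subspace $V$. Then $D$ and $x$ have the same projection on $V$ a.e. □

*Proof*: If (a) fails, there are $\gamma>0$ and a bounded set of positive measure on which $u\cdot x\ge b+\gamma$ and $u\cdot D<a$. On this set $|D-Tu|>T-a$. Hence the left side of (2) is at least $c\exp[-T^2/2+(b+\gamma)T]$. The right side is at most $CT^p\exp(-T^2/2+bT)$, a contradiction for large $T$.

For (b), apply (a) with each rational $a=b$ to get $u\cdot D\ge u\cdot x$ a.e. for every unit $u\in V$. Then replace $u$ by $-u$.

Q. E. D.

The second lemma compares the probabilities of small losses. The integrals in it are weighted versions of the maximized-likelihood integrals studied by Rissanen (2012).

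*Lemma 2*: Let $\delta$ take values in $\Theta$, and let $D$ weakly dominate $\delta$. For every Borel function $w\ge0$ that vanishes off $\Theta$,

$$(3)\qquad \iint w(D)\varphi(x-D)\,dx\,d\upsilon\ \ge\ \int w(\delta)\varphi(x-\delta)\,dx.\qquad\square$$

*Proof*: Each side integrates $w$ against a measure that is finite on compact sets. By inner regularity, it suffices to take $w=1_K$ with $K\subset\Theta$ compact.

Fix $\rho\in(0,1)$. By the Vitali covering theorem for Radon measures (Mattila, 1995, Theorem 2.8), there are countably many disjoint closed balls $B_i$, with centers $\theta_i\in K$ and radii at most $\rho$, that cover $K$ up to a null set for the distribution of $\delta(X)$. Summing the inequalities $P_{\theta_i}(D\in B_i)\ge P_{\theta_i}(\delta\in B_i)$ gives

$$\iint 1[\mathrm{dist}(D,K)\le\rho]\sup_{|e|\le\rho}\varphi(x-D+e)\,dx\,d\upsilon\ \ge\ \int 1_K(\delta)\inf_{|e|\le\rho}\varphi(x-\delta+e)\,dx.$$

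Let $\rho\to0$ and use dominated convergence.

Q. E. D.

The next lemma adapts the method of Blyth (1951), in the form given by Brown and Hwang (1982).

*Lemma 3*: Let $\mu$ be a measure, and let $R,R',H$ be nonnegative measurable functions. Assume that $H\le\exp[-(R'-R)^2/2]$ and that $\mu(R\le r)\le Cr^2$ for $r\ge1$. If

$$(4)\qquad \int He^{-\alpha R'}d\mu\ \ge\ \int e^{-\alpha R}d\mu\quad\text{for all }\alpha\in(0,1),$$

then $H=1$ $\mu$-almost everywhere. □

*Proof*: The growth condition gives $\alpha^2\int e^{-\alpha R}d\mu\le C$. Let $I_\alpha\equiv\int(1-H)e^{-\alpha R}d\mu$ and $s\equiv|R'-R|$. Observe that

$$H(e^{\alpha s}-1)\le\alpha se^{s-s^2/2}\le C\alpha(1-e^{-s^2/2})^{1/2}\le C\alpha(1-H)^{1/2}.$$

Hence (4) implies

$$I_\alpha\le C\alpha\int(1-H)^{1/2}e^{-\alpha R}d\mu.$$

The Cauchy-Schwarz inequality gives $I_\alpha\le CI_\alpha^{1/2}$, so $I_0\equiv\int(1-H)d\mu$ is finite. Now split the last displayed integral at $R=r$ and apply the same inequality to the outer part:

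$$I_\alpha\le C\alpha\,\mu(R\le r)+C\Big[\int_{R>r}(1-H)\,d\mu\Big]^{1/2}.$$

Letting $\alpha\to0$ and then $r\to\infty$ yields $I_0=0$.

Q. E. D.

*Lemma 4*: Let $K$ be a nonempty closed subset of a Euclidean space that is preserved by multiplication by every real scalar. Let $\Pi x$ be a nearest point of $K$ to $x$. Then $|\Pi x|\le|x|$ and

$$(5)\qquad |x-d|^2\ge|x-\Pi x|^2+(|d|-|\Pi x|)^2\quad\text{for all }d\in K.$$

If $K$ is semialgebraic of dimension at most two, then $\int_{|\Pi x|\le r}e^{-|x-\Pi x|^2/2}dx\le Cr^2$ for $r\ge1$. □

*Proof*: We may suppose that $K\ne\{0\}$. As $K$ is a union of lines, $|\Pi x|$ is the maximum of $x\cdot\omega$ over unit vectors $\omega\in K$, and $|x-\Pi x|^2=|x|^2-|\Pi x|^2$. Thus $x\cdot d\le|d||\Pi x|$, which gives (5).

If $K$ has dimension at most two, its intersection with the unit sphere is a finite union of points and arcs of finite length. Hence $O(r^2)$ unit balls cover $K\cap\{|d|\le r\}$. The points $x$ that project into any one of these balls contribute a bounded amount to the integral.

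Q. E. D.

We will also use the standard fact that the nearest point of a closed set is unique for almost every $x$.

### 2.3. Two Classes of SD-Admissible Estimators

The following result provides a contrast to the main findings. Part (a) covers the James-Stein positive part estimator, and its case $g\equiv1$ is due to Brown and Hwang (1989). Part (b) covers ridge regression and the lasso. It reflects the familiar fact that a posterior mode is a limit of Bayes rules.

*Proposition 5*: Let $\Theta=\mathbb R^p$. The following rules are SD-admissible.

(a) $\delta(x)=g(|x|)x$, where $g$ is nondecreasing with values in $[0,1]$.

(b) $\delta(x)=\arg\min_d\,[\,|x-d|^2/2+f(d)]$, where $f$ is finite and convex and $f(d)\to\infty$ as $|d|\to\infty$. □

*Proof*: Let $D$ weakly dominate $\delta$.

(a) Let $\theta=Tu$ with $|u|=1$ and $T>b>0$. If $|x-\theta|<T-b$, then $|x|>b$. Writing $g=g(|x|)$, we obtain

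$$|\delta-\theta|\le g|x-\theta|+(1-g)T\le T-bg(b).$$

So (2) holds with $a=bg(b)$. Applying Lemma 1 on a countable dense set of pairs $(u,b)$ gives $D\cdot x/|x|\ge|\delta(x)|$ a.e. At $\theta=0$, $|D|$ is stochastically no larger than $|\delta|$. Therefore $|D|=|\delta|$, and so $D=\delta$ a.e.

(b) Apply Lemma 2 with $w=e^{-f}$. The function $d\mapsto w(d)\varphi(x-d)$ has its unique maximum at $\delta(x)$. This maximum is integrable in $x$, because $f$ grows at least linearly. Hence (3) forces $D=\delta$ a.e.

Q. E. D.

## 3. Construction of a Dominating Estimator

Section 3.1 describes a geometric property of an estimator. Section 3.2 shows that it implies SD-inadmissibility.

### 3.1. Exposed Sheets

Let $V$ be a Euclidean space and let $3\le n<\dim V$. Let $\Omega$ be a nonempty, relatively compact, open subset of a smooth $(n-1)$-dimensional submanifold of the unit sphere of $V$. For $\omega\in\Omega$, let $N_\omega$ be the space of vectors in $V$ orthogonal both to $\omega$ and to the tangent space of $\Omega$ at $\omega$. A *sheet* is a set

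$$(6)\qquad A=\{r\omega+y:\ r\ge r_0,\ \omega\in\Omega,\ y\in N_\omega,\ |y|\le\varrho(r)\}$$

in which each point has only one such representation. Here $r_0\ge1$, and $\varrho$ is continuous with $\eta_0\le\varrho(r)\le r$ for some $\eta_0>0$. For $x=r\omega+y\in A$, write $\bar x\equiv r\omega$.

The sheet is *exposed* if there is a $\gamma\in(0,\tfrac12)$ with the following property. Whenever $\theta\in V$, $|\theta|\ge1/\gamma$, and $|t-|\theta||\le\gamma|\theta|$, the set $A$ contains a ball of radius $\gamma$ on which

$$(7)\qquad |x-\theta|\le t-\gamma\quad\text{and}\quad|\bar x-\theta|>t.$$

Exposure says that, for every large $\theta$, there are samples for which replacing $x$ by $\bar x$ pushes the error across a level $t$ close to $|\theta|$. Projection on a single linear subspace never does this when $\theta$ belongs to the subspace.

### 3.2. Basic Finding

*Proposition 6*: Let $A$ be an exposed sheet in a subspace $V\subset\mathbb R^p$. Let $E\subset V^\perp$ be a Borel set of positive measure, with $E=\{0\}$ if $V=\mathbb R^p$. Suppose that $\delta(x+e)=\bar x+e$ for all $x\in A$ and $e\in E$. Then there is a nonrandomized rule $\delta^*$ such that $Q_{\delta^*}(\theta,t)\ge Q_\delta(\theta,t)$ for all $\theta\in\mathbb R^p$ and $t\ge0$. The inequality is strict when $\theta=0$ and $t$ is large. □

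*Proof*: We treat the case $V=\mathbb R^p$, changing $\delta$ only on $A$. In the general case, make the same change to the $V$-component of $\delta$ on $A+E$. Conditioning on the $V^\perp$-component $e$ of the data then reduces the comparison to this case, with $t^2$ replaced by $t^2-|e-\theta_{V^\perp}|^2$.

*Definition of the rule.* By the volume formula for tubes (Gray, 2004), Lebesgue measure on $A$ is $J\,dr\,dy\,d\omega$, where $J=|\det(rI-S_{\omega,y})|$. The shape operator $S_{\omega,y}$ is a symmetric matrix of order $n-1$ with norm at most $C|y|$. Thus $J\le Cr^{n-1}\le C|x|^{p-2}$ on $A$.

Fix a positive $\eta\le\min(\eta_0,\gamma/8)$ such that $\|S_{\omega,y}\|\le1/10$ when $|y|\le\eta$. For these $y$, we have $\partial_r\log J\ge(n-1)/(1.1r)$. Since $n\ge3$,

$$(8)\qquad J\ge cr^2\quad\text{and}\quad J/r^{3/2}\text{ is nondecreasing in }r\ge1.$$

Let $T\ge16/\gamma$ be a large number and $c_0\in(0,1)$ a small one, both to be chosen. Put $\varepsilon=1/(48T)$ and $\beta=c_0\varepsilon$. The constants $c$ and $C$ below do not depend on $T$, $\theta$, or $t$, and they do not depend on $c_0$ until it has been fixed.

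Let $h(s)=s+\varepsilon/s$, which is increasing for $s\ge r_0$. Define $r^-=r_0$ if $r_0\le r\le h(r_0)$, and $r^-=h^{-1}(r)$ if $r>h(r_0)$. Let $U$ be the union of the balls with center $\zeta$ and radius $\beta(1+|\zeta|)^{-2p}$, where $\zeta$ ranges over the lattice $(\gamma/p)\mathbb Z^p$. Define

$$(9)\qquad \delta^*(x)=\begin{cases}r^-\omega&\text{if }x\in A\text{ and }|y|\le\eta,\\ x&\text{if }x\in A\cap U\text{ and }|y|>\eta,\\ \delta(x)&\text{otherwise.}\end{cases}$$

Fix $(\theta,t)$. Let $B$ be the closed ball with center $\theta$ and radius $t$, and let $\varphi_t=(2\pi)^{-p/2}e^{-t^2/2}$. Write $Q_{\delta^*}-Q_\delta=\Delta_1+\Delta_2$, the terms coming from the first two lines of (9). Let $\Lambda(\omega)$ be the length of $\{r\ge r_0:r\omega\in B\}$, and put $\Lambda=\int_\Omega\Lambda(\omega)d\omega$.

*The effect of reporting $x$.* The second line of (9) does harm only if $\bar x\in B$ and $x\notin B$. In that event $\varphi(x-\theta)\le\varphi_t$. As $N_\omega$ has dimension $p-n\ge1$, for each $(r,\omega)$ we have

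$$\int_{|y|\le\varrho(r)} J\,1_U(r\omega+y)\,dy\le C\beta\sum_\zeta(1+|\zeta|)^{p-2}(1+|\zeta|)^{-2p}\le C\beta.$$

Therefore

$$(10)\qquad \Delta_2\ge\Gamma-C\beta\varphi_t\Lambda,$$

where $\Gamma$ is the probability that the second line of (9) applies, $X\in B$, and $\bar X\notin B$.

*The effect of shrinking.* Suppose that the line through $\omega$ meets $B$ in $\{r\omega:a\le r\le b\}$. Then $a+b=2\theta\cdot\omega$ and $ab=|\theta|^2-t^2$. Put $\ell=b-a$ and $\xi(r)=\exp[-(r-a)(r-b)/2]$. Since $y\perp\omega$,

$$\varphi(r\omega+y-\theta)=\varphi_t\,\xi(r)\,e^{y\cdot\theta-|y|^2/2}.$$

It follows that

$$(11)\qquad \Delta_1=\varphi_t\int_\Omega\int_{|y|\le\eta}e^{y\cdot\theta-|y|^2/2}\,G(\omega,y)\,dy\,d\omega.$$

Here $G=0$ if the line misses $B$ or if $b<r_0$. Otherwise

$$(12)\qquad G=F(b)-F(a)1[a>r_0],\qquad F(s)\equiv\int_s^{h(s)}J\xi\,dr=\frac{\varepsilon}{s}\int_0^1(J\xi)(s+\tau\varepsilon/s)\,d\tau.$$

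Indeed, $r^-\in[a,b]$ is equivalent to $r\le h(b)$ when $a\le r_0$, and to $h(a)\le r\le h(b)$ when $a>r_0$.

Call $(\theta,t)$ *critical* if $|\theta|\ge T$ and $|t-|\theta||\le\gamma|\theta|$.

*Pairs that are not critical.* Consider a line with $b\ge r_0$. We claim that

$$(13)\qquad \ell\le3Tb,\qquad\text{and}\qquad b\le3Ta\ \text{ if }a>r_0.$$

If $|\theta|<T$, this follows from $|a+b|<2T$ and $r_0\ge1$. Otherwise $|ab|>\gamma|\theta|^2\ge\gamma(a+b)^2/4$. When $a>r_0$, this gives $b<4a/\gamma$. When $a<-2b$, it gives $|a|<16b/\gamma$. When $a\ge-2b$, we have $\ell\le3b$. These facts prove (13).

For $\sigma\ge0$, we have $\xi(b+\sigma)=e^{-\sigma\ell/2-\sigma^2/2}$ and $\xi(a+\sigma)=e^{\sigma\ell/2-\sigma^2/2}$. By (8) and (13), $F(b)\ge c\varepsilon b$. Hence $G\ge c\varepsilon\Lambda(\omega)$ if $a\le r_0$.

If $a>r_0$, compare the integrands in (12) at the same $\tau$. Put $\sigma_a=\tau\varepsilon/a$ and $\sigma_b=\tau\varepsilon/b$. Then $\sigma_b\le\sigma_a$ and $a+\sigma_a\le b+\sigma_b$. Using (8), we obtain

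$$\frac{\xi(a+\sigma_a)}{\xi(b+\sigma_b)}\le e^{\varepsilon\ell/a},\qquad \frac{J(a+\sigma_a)}{J(b+\sigma_b)}\le\Big(\frac ab\Big)^{3/2}\Big(\frac{1+\tau\varepsilon/a^2}{1+\tau\varepsilon/b^2}\Big)^{3/2}\le\Big(\frac ab\Big)^{3/2}e^{3\varepsilon\ell/a}.$$

Together with (13) and $\log(a/b)\le-\ell/b$, these bounds give

$$\frac{F(a)}{F(b)}\le\Big(\frac ab\Big)^{1/2}e^{4\varepsilon\ell/a}\le\exp\Big(-\frac{\ell}{2b}+\frac{12\varepsilon T\ell}{b}\Big)=e^{-\ell/(4b)}.$$

So $G\ge F(b)\ell/(8b)\ge c\varepsilon\Lambda(\omega)$ in this case as well.

By symmetry in $y$, the integral of $e^{y\cdot\theta-|y|^2/2}$ over $|y|\le\eta$ is at least $c$. Hence $\Delta_1\ge c\varepsilon\varphi_t\Lambda$. In view of (10), we can now fix $c_0$, independently of $T$, so that

$$\Delta_1+\Delta_2\ge c\varepsilon\varphi_t\Lambda\ge0$$

at all pairs that are not critical. The bound is positive when $\theta=0$ and $t>r_0$.

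*Critical pairs.* Here $|\theta|/2\le t\le2|\theta|$, so $\Lambda\le C|\theta|$. If $a>r_0$, then $a\le|\theta|$ and $\ell\le2|\theta|$, so $F(a)\le C|\theta|^pe^{\varepsilon|\theta|}$. Since $\varepsilon+\eta\le\gamma/4$, (10)–(12) give

$$(14)\qquad \Delta_1+\Delta_2\ge\Gamma-C\varphi_t|\theta|^pe^{\gamma|\theta|/4}.$$

Take the ball supplied by exposure. Some lattice point $\zeta$ lies within $\gamma/2$ of its center, and $\beta\le\gamma/2$. So it contains the ball of $U$ centered at $\zeta$. As $|\zeta|\le3|\theta|$ and $\beta\ge c/|\theta|$, this smaller ball has volume at least $c|\theta|^{-3p^2}$.

On the smaller ball, (7) implies $|y|=|x-\bar x|>\gamma>\eta$, so the second line of (9) applies. Also $\varphi(x-\theta)\ge\varphi_te^{\gamma t-\gamma^2/2}$ there. Thus

$$\Gamma\ge c\varphi_t|\theta|^{-3p^2}e^{\gamma|\theta|/2}.$$

For $T$ large enough, the right side of (14) is positive whenever $|\theta|\ge T$.

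Q. E. D.

## 4. Maximum Likelihood under Homogeneous Restrictions

Section 4.1 characterizes SD-admissibility of the MLE. Section 4.2 applies the characterization to sparsity and rank restrictions.

### 4.1. Basic Finding

Let $\Theta$ be the common zero set of finitely many homogeneous polynomials of positive degree, and let $k$ be its dimension. Call a point *regular* if $\Theta$ is a smooth $k$-dimensional manifold near it. We assume that $\Theta$ has *pure dimension*, meaning that the regular points are dense in $\Theta$. Define the subspace

$$(15)\qquad L\equiv\{u:\ \Theta+su=\Theta\text{ for all real }s\},\qquad k_0\equiv\dim L.$$

The MLE $\delta(x)$ is a nearest point of $\Theta$ to $x$.

*Proposition 7*: The MLE is SD-inadmissible if and only if $k-k_0\ge3$. When $k-k_0\ge3$, it is dominated by a nonrandomized rule whose loss is stochastically no larger at every $\theta\in\mathbb R^p$. □

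*Proof*: Let $V=L^\perp$ and $K=\Theta\cap V$. Then $\Theta=K+L$. The set $K$ is an algebraic cone of pure dimension $n=k-k_0$, and no line of translations in $V$ preserves it. Writing $x=x_V+x_L$, we have $\delta(x)=\Pi x_V+x_L$ a.e., where $\Pi$ is projection on $K$.

*Suppose that $n\le2$.* Let $D$ weakly dominate $\delta$. For $\theta\in L$, Lemma 4 gives $|\delta-\theta|\le|x-\theta|$. By Lemma 1(b), $D_L=x_L$ a.e.

Fix $M>0$, and let $\mu$ have density $\varphi(x-\delta)1[|x_L|\le M]$ on $(x,\upsilon)$. Put

$$R=|\delta_V|,\qquad R'=|D_V|,\qquad H=1_\Theta(D)\,\varphi(x-D)/\varphi(x-\delta).$$

Lemma 4 gives the bounds on $H$ and $\mu$ required by Lemma 3. Lemma 2, with $w(d)=1_\Theta(d)1[|d_L|\le M]e^{-\alpha|d_V|}$, gives (4). Hence $H=1$ a.e. on $\{|x_L|\le M\}$. As $M$ is arbitrary, $D$ is a.e. a nearest point of $\Theta$ to $x$. So $D=\delta$ a.e.

*Suppose that $n\ge3$.* We construct an exposed sheet in $V$ and apply Proposition 6 with $E=L$. Let $\Sigma$ be the set of regular points of $K$ on the unit sphere. It is a smooth manifold of dimension $n-1$, and $N_\omega$ is the normal space of $K$ at $\omega\in\Sigma$.

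For each unit $u\in V$, there is an $\omega\in\Sigma$ such that $u$ has nonzero projection on $N_\omega$. To see this, suppose instead that $u$ is tangent to $K$ at every nonzero regular point. The integral curves of this constant vector field are line segments in $K$. The defining polynomials vanish on these segments, and hence on the lines containing them. By density, $K+\mathbb Ru=K$, which is impossible. In particular, $n<\dim V$.

By compactness of the unit sphere, the required points $\omega$ can all be found in one relatively compact open set $\Omega\subset\Sigma$ with $\Omega=-\Omega$. The tubular neighborhood theorem and homogeneity give an $\eta_0\in(0,\tfrac14)$ such that $r\omega$ is the unique nearest point of $K$ to $r\omega+y$ whenever $r>0$, $\omega\in\Omega$, $y\in N_\omega$, and $|y|\le\eta_0r$. For $\eta_0$ small, the points with $|y|<\eta_0r$ form an open cone $O$ on which $\Pi$ is continuous. Let $A$ be the sheet with $r_0=1$ and $\varrho(r)=\eta_0r$.

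To verify exposure, fix a unit $u\in V$. Choose $\omega\in\Omega$ such that $u\cdot\omega\ge0$ and the projection $v$ of $u$ on $N_\omega$ is nonzero. Let $\sigma=\eta_0/2$, choose $r$ with $0<r-2u\cdot\omega<\sigma|v|^2$, and put $x_0=r\omega+\sigma rv$. Then $x_0\in O$ and $\sigma r<1$. Moreover,

$$|\Pi x_0-u|^2=1+r(r-2u\cdot\omega)>1,$$

$$|x_0-u|^2=1+r(r-2u\cdot\omega)-\sigma r(2-\sigma r)|v|^2<1.$$

By continuity, there are a closed ball $O_u\subset O$ around $x_0$ and a $c>0$ such that

$$|x-u'|\le1-2c\quad\text{and}\quad|\Pi x-u'|\ge1+2c$$

for all $x\in O_u$ and $|u'-u|<c$. Suppose that $\theta/|\theta|$ is within $c$ of $u$, that $|\theta|$ is large, and that $|t-|\theta||\le c|\theta|$. Then the ball $|\theta|O_u$ lies in $A$, and on it $|x-\theta|\le t-c|\theta|$ and $|\bar x-\theta|>t$. Finitely many such neighborhoods cover the unit sphere, so $A$ is exposed.

Proposition 6 now yields $\delta^*$. The domination is strict because $0\in\Theta$.

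Q. E. D.

*Remark*: The dominating rule occasionally reports a value outside $\Theta$. Proposition 7 does not address the problem in which actions are confined to $\Theta$.

### 4.2. Applications

#### 4.2.1. Choice among Linear Models of Equal Size

Let $\Theta$ be a finite union of $k$-dimensional subspaces. The MLE chooses the best-fitting model and applies least squares. Here $L$ is the intersection of the subspaces, since a subspace enlarged by a direction outside it is too large to lie in $\Theta$. Thus the MLE is SD-inadmissible exactly when each model has at least three dimensions beyond those common to all.

In best-subset regression with $s$ of the $p$ regressors, $1\le s<p$, we have $k=s$ and $k_0=0$. For every design of full rank, including orthogonal designs, the estimator is SD-admissible on the $s$-sparse model if $s\le2$ and SD-inadmissible if $s\ge3$.

#### 4.2.2. Low-Rank Matrices

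Let $\Theta$ consist of the $m_1\times m_2$ matrices of rank at most $s$, where $1\le s<\min(m_1,m_2)$. The MLE is the truncated singular value decomposition, on which principal components analysis and reduced-rank regression are based.

The matrices of rank $s$ are regular and dense in $\Theta$, and $k=s(m_1+m_2-s)\ge3$. The subspace $L$ is preserved by left and right multiplication by invertible matrices. It is not the whole space, so it is zero. Hence the truncated singular value decomposition is always SD-inadmissible, even for $2\times2$ matrices of rank one.

## 5. Least Squares after Variable Selection

We now let $\Theta=\mathbb R^p$ and consider regression in which $m\le p$ of the regressors are candidates for deletion. Section 5.1 gives the general finding. Section 5.2 applies it to common procedures.

### 5.1. Basic Finding

For candidate $j$, let $\nu_j$ be a unit normal to the hyperplane spanned by the other $p-1$ regressors. Up to sign, $z_j\equiv\nu_j\cdot x$ is the usual test statistic for coefficient $j$, and $\nu_i\cdot\nu_j$ is the correlation of two least squares coefficient estimates. The vectors $\nu_j$ are linearly independent.

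Call candidate $j$ *linked* if $\nu_i\cdot\nu_j\ne0$ for some other candidate $i$, and *isolated* otherwise. Let $q$ be the number of linked candidates. When $m=p$, a regressor is isolated exactly when it is orthogonal to all the others.

A selection procedure uses $x$ to choose a set of candidates to delete. Its estimator $\delta(x)$ is the projection of $x$ on the subspace orthogonal to their normals. Call the procedure *conventional* if there are $\lambda_0>0$ and $M<\infty$ such that it deletes $j$, and only $j$, whenever

$$(16)\qquad |z_j|\le\lambda_0\quad\text{and}\quad|z_i|\ge M\ \text{ for every other candidate }i.$$

Thus a conventional procedure drops a plainly insignificant regressor when all the others are overwhelmingly significant. Its behavior on other samples is unrestricted.

*Proposition 8*: (a) If $q\ge4$, the estimator of every conventional procedure is SD-inadmissible. It is dominated by a nonrandomized rule.

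(b) If $q\le3$, the following conventional procedure has an SD-admissible estimator for every $\lambda>0$. Delete each isolated candidate with $|z_j|\le\lambda$. Also delete the linked candidate with the smallest $|z_j|$ if that value is at most $\lambda$. □

*Proof*: Let $V$ be the $q$-dimensional span of the linked normals. The isolated normals are orthonormal and lie in $V^\perp$.

(a) Let $E$ be the subset of $V^\perp$ on which $|z_i|\ge M$ for all isolated $i$. For linked $j$, let $\Sigma_j$ consist of the unit vectors in $V$ that are orthogonal to $\nu_j$ and to no other linked normal. The union $\Sigma$ of these sets is a smooth manifold of dimension $n-1$, where $n=q-1\ge3$. For $\omega\in\Sigma_j$, we have $N_\omega=\mathbb R\nu_j$.

Every unit $u\in V$ satisfies $0<|u\cdot\nu_j|<1$ for some linked $j$. Indeed, some $u\cdot\nu_i$ with $i$ linked is nonzero. If it equals $\pm1$, then $u=\pm\nu_i$, and we take $j\ne i$ with $\nu_i\cdot\nu_j\ne0$. For such a $j$, there is an $\omega\in\Sigma_j$ with $u\cdot\omega>0$.

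By compactness, there are a constant $c_1>0$ and finitely many pairs $(j,\omega)$, with $\omega\in\Sigma_j$, such that every unit $u\in V$ satisfies $u\cdot\omega\ge c_1$ and $|u\cdot\nu_j|\ge c_1$ for one of them. Let $\Omega$ be a relatively compact open subset of $\Sigma$ containing these $\omega$. Take $\varrho\equiv\eta_0=\min(\lambda_0,1)$. When $r_0$ is large, (16) holds on $A+E$. So $A$ is a sheet and $\delta(x+e)=\bar x+e$ there.

It remains to verify exposure. Let $\theta\in V$ be large and let $|t-|\theta||\le\gamma|\theta|$, with $\gamma\le c_1^2/4$. Choose one of the pairs, and $\nu=\pm\nu_j$, such that $\theta\cdot\omega\ge c_1|\theta|$ and $\theta\cdot\nu\ge c_1|\theta|$. Since $|\theta|^2-t^2\le2\gamma|\theta|^2$, the line through $\omega$ meets the sphere $|d-\theta|=t$ at points $a\omega$ and $b\omega$ with

$$b\ge c_1|\theta|,\qquad c_1|\theta|\le\ell\equiv b-a\le4|\theta|.$$

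Put $\sigma=c_1\eta_0/8$ and $x_0=(b+\sigma)\omega+(\eta_0/2)\nu$. Then

$$|\bar x_0-\theta|^2-t^2=\sigma(\ell+\sigma)\ge\sigma c_1|\theta|,$$

$$|x_0-\theta|^2-t^2=\sigma(\ell+\sigma)-\eta_0\,\theta\cdot\nu+\eta_0^2/4\le-c_1\eta_0|\theta|/2+C.$$

As $t\le2|\theta|$, these imply $|\bar x_0-\theta|\ge t+c$ and $|x_0-\theta|\le t-c$ for large $|\theta|$. For large $|\theta|$, the ball of radius $\eta_0/4$ around $x_0$ also lies in $A$, and on it $x\mapsto\bar x$ is an orthogonal projection. Hence (7) holds on a ball of radius $\gamma$ when $\gamma$ is small. Apply Proposition 6.

(b) Let $D$ weakly dominate $\delta$. Let $L$ be the subspace orthogonal to all the candidate normals. We repeatedly use the fact that $|\delta-\theta|\le|x-\theta|$ when $\theta$ belongs to the selected model. Lemma 1 yields three constraints, each holding a.e.

(i) $D_L=x_L$. This holds because every selected model contains $L$.

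(ii) If $j$ is isolated and $|z_j|>\lambda$, then $\nu_j\cdot D$ has the sign of $z_j$ and $|\nu_j\cdot D|\ge|z_j|$. To see this, take $\theta=\pm T\nu_j$. Either $j$ is retained and $\theta$ belongs to the selected model, or $|x-\theta|\ge T-\lambda$. So (2) holds for all $a=b\ge\lambda$.

(iii) If $j$ is linked and $|z_j|>\lambda$, then $\nu_j\cdot D\ne0$. Again take $\theta=\pm T\nu_j$, and let $\rho=\max_{i\ne j}|\nu_i\cdot\nu_j|<1$. If $j$ is deleted, then $|x-\theta|\ge T-\lambda$. Otherwise, summing over the deleted candidates, whose normals are mutually orthogonal and at most one of which is linked,

$$|\delta-\theta|^2=|x-\theta|^2+\sum_i(2z_i\,\nu_i\cdot\theta-z_i^2)\le|x-\theta|^2+2\lambda\rho T.$$

Let $a=\lambda(1-\rho)/2>0$. For large $T$, we have $(T-a)^2-2\lambda\rho T\ge(T-\lambda)^2$. So (2) holds with this $a$ and $b=\lambda$.

Suppose that $q>0$. Let $\mathcal F$ be the set of samples on which a linked candidate is deleted. We next show that $D=\delta$ a.e. on $\mathcal F$.

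Let $K$ be the union of the hyperplanes of $V$ orthogonal to the linked normals. It has dimension $q-1\le2$. On $\mathcal F$, $\delta_V$ is a nearest point of $K$ to $x_V$. Fix $M'>\lambda$. Define $\pi(0)=e^{\lambda^2/2}$, $\pi(s)=1$ for $0<|s|\le M'$, and $\pi(s)=0$ otherwise. Put

$$w_0(d)=1_K(d_V)\,1[|d_L|\le M']\prod_{j\text{ isolated}}\pi(\nu_j\cdot d).$$

Then $w_0(\delta)>0$ exactly on the subset $\mathcal F'$ of $\mathcal F$ where $|x_L|\le M'$ and $|z_j|\le M'$ for all isolated $j$. By (i)–(iii), $w_0(D)=0$ a.e. off $\mathcal F'$.

On $\mathcal F'$, let $\mu$ have density $w_0(\delta)\varphi(x-\delta)$, and put

$$R=|\delta_V|,\qquad R'=|D_V|,\qquad H=\frac{w_0(D)\varphi(x-D)}{w_0(\delta)\varphi(x-\delta)}.$$

For isolated $j$, the value $s=\nu_j\cdot\delta$ maximizes $\pi(s)e^{-(z_j-s)^2/2}$, uniquely unless $|z_j|=\lambda$. This fact, (i), and Lemma 4 give the bounds required by Lemma 3. Lemma 2, with $w(d)=w_0(d)e^{-\alpha|d_V|}$, gives (4). Hence $H=1$, which forces $D=\delta$ a.e. on $\mathcal F'$. Let $M'\to\infty$.

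The two rules agree on $\mathcal F$, and off $\mathcal F$ the selected model contains $V$. So for $\theta\in V$,

$$P_\theta(X\notin\mathcal F,\ |D-\theta|>t)\le P_\theta(X\notin\mathcal F,\ |\delta-\theta|>t)\le P_\theta(X\notin\mathcal F,\ |X-\theta|>t).$$

Apply Lemma 1(b) to the rule that equals $x$ on $\mathcal F$ and $D$ elsewhere. It gives $D_V=x_V=\delta_V$ off $\mathcal F$. Thus $D_V=\delta_V$ a.e., a statement that is trivial when $q=0$.

Finally, this equality, (i), and (ii) imply that $|D|\ge|\delta|$ a.e., with equality only where $D=\delta$. Weak dominance at $\theta=0$ then gives $D=\delta$ a.e.

Q. E. D.

### 5.2. Applications

#### 5.2.1. Information Criteria

Consider minimizing the residual sum of squares plus $\lambda^2$ times the number of retained regressors, over all subsets of the candidates. AIC and Mallows' $C_p$ take $\lambda^2=2$. BIC takes $\lambda^2$ to be the logarithm of the sample size.

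Deleting a set that contains $i$ raises the residual sum of squares by at least $z_i^2$ and saves at most $m\lambda^2$ in penalty. Deleting $j$ alone raises it by exactly $z_j^2$. Hence the procedure is conventional, with any $\lambda_0<\lambda$ and $M>\lambda\sqrt m$. Its estimator is SD-inadmissible whenever $q\ge4$.

#### 5.2.2. Significance Tests

Deleting every candidate with $|z_j|\le\lambda$ is conventional. So is backward elimination with critical value $\lambda$. After $j$ is deleted, the statistic for $i$ becomes

$$\frac{z_i-(\nu_i\cdot\nu_j)z_j}{[1-(\nu_i\cdot\nu_j)^2]^{1/2}}.$$

Under (16), this has magnitude at least $M-\lambda_0$, so elimination stops when $M>\lambda+\lambda_0$. Both estimators are therefore SD-inadmissible whenever $q\ge4$.

*Remark*: In an orthogonal design, all of these procedures coincide a.e. with the one in Proposition 8(b), and their estimators are SD-admissible. With four or more candidates, an arbitrarily small perturbation of the design can make them SD-inadmissible. Unrestricted least squares and the lasso remain SD-admissible in every design of full rank, by Proposition 5. When $q$ is two or three, Proposition 8 shows that some conventional procedure is SD-admissible, but it does not determine whether AIC or BIC is.
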